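# On determinantal couplings of two different determinantal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coupling of two determinantal point processes (DPPs) on a finite set is called determinantal when the pair is itself a DPP, usually with a nonsymmetric kernel. Poinas observed that the identical coupling $(X,X)$ is determinantal. We ask how closely two *different* DPPs can be coupled in this way. Suppose that the kernels are symmetric, have eigenvalues in $[\delta,1-\delta]$ and are at distance $\varepsilon$ in spectral norm. If $\varepsilon\le\delta^{3/2}/\sqrt2$, we give an explicit determinantal coupling that disagrees at each site with probability $O(\varepsilon/\sqrt\delta)$, whatever the number of sites. Both the rate and the threshold are optimal: once $\varepsilon$ exceeds a constant times $\delta^{3/2}$, the smallest possible disagreement can be of order one. We also find the optimal order of the corresponding condition for monotone couplings. The construction applies to nonsymmetric marginal kernels as well.

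&nbsp;

Determinantal point processes go back to Macchi [8], and couplings are one of the main tools for comparing them. Lyons [6] and Borcea, Brändén and Liggett [2] showed that ordered symmetric kernels admit a monotone coupling. Lyons and Thom [7] used such couplings to show that nearby kernels give nearby processes, and Møller and O'Reilly [9] used them to quantify repulsiveness. These results do not provide a determinantal joint law.

Poinas [10] proposed to model a pair of mutually attracting point patterns as a single DPP on two copies of the ground set. Its likelihood and moments are then determinants. He showed that perfect attraction is possible: if $X$ has kernel $K$, then $(X,X)$ has kernel
$$\mathbb K_{\rm id}=\begin{pmatrix}K&K-I\\K&K\end{pmatrix}.$$
The attractive couplings constructed in [10] have two equal marginals. It is natural to ask whether almost perfect attraction remains possible when the marginals are slightly different. To our knowledge this question has not been considered.

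We answer it up to constant factors. Let $\Omega(\varepsilon,\delta)$ be the smallest disagreement probability per site that determinantal couplings can guarantee, over all finite ground sets and all symmetric kernels with eigenvalues in $[\delta,1-\delta]$ at distance at most $\varepsilon$. We prove that there is an absolute constant $C$ such that, for small $\delta$,
$$\Omega(\varepsilon,\delta)\asymp\frac{\varepsilon}{\sqrt\delta}\quad\text{if }\varepsilon\le\frac{\delta^{3/2}}{\sqrt2},\qquad\qquad \Omega(\varepsilon,\delta)\asymp1\quad\text{if }\varepsilon\ge C\delta^{3/2}.$$
Thus $\Omega$ passes from order $\delta$ to order one while $\varepsilon$ changes by a constant factor. Unrestricted couplings have no such threshold, since they always achieve $4\varepsilon$.

Section 1 gives the definitions. In Section 2 we deform $\mathbb K_{\rm id}$ and prove the upper bounds. The resulting laws are multideterminantal measures in the sense of Kenyon [5], and the main point is a positivity criterion that does not depend on the number of sites. In Section 3 we describe to first order every determinantal coupling that is close to the identical one, for a large class of kernels. Section 4 deduces the matching lower bounds.

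## 1. Definitions and first properties of couplings

### 1.1 Notations and definitions

All matrices are real. We write $[n]=\{1,\dots,n\}$, $\|M\|$ for the spectral norm, $M_{i\cdot}$ for the $i$-th row of $M$ and $M_S$ for a principal submatrix. The diagonal matrix with diagonal $x$ is $D(x)$, and $(e_i)$ is the canonical basis of $\mathbb R^n$. We abbreviate $T\cup\{i\}$ and $T\setminus\{i\}$ to $T+i$ and $T-i$.

For an $n\times n$ matrix $K$ and $S\subset[n]$, let
$$\mu_K(S)=\det\big(D(\mathbf 1_S)K+D(\mathbf 1_{S^c})(I-K)\big).\tag{1.1}$$
By multilinearity,
$$\sum_S\mu_K(S)\prod_{i\in S}(1+u_i)=\det(I+D(u)K).\tag{1.2}$$
If $\mu_K\ge0$, we call $K$ a **DPP kernel** and write $X\sim\mathrm{DPP}(K)$ when $X$ has law $\mu_K$. Equivalently, $\mathbb P(S\subset X)=\det K_S$ for all $S$. This law is unchanged if $K$ is transposed or conjugated by a diagonal matrix. We use the following known facts.

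- **(F1)** If $\|I-2K\|\le1$, then $K$ is a DPP kernel [10].
- **(F2)** Let $X\sim\mathrm{DPP}(K)$. Then $\mathbb E[(-1)^{|X\cap S|}]=\det(I-2K)_S$. Switching the state of each site independently with probability $\delta$ gives $\mathrm{DPP}(\delta I+(1-2\delta)K)$ [10].
- **(F3)** If $K$ is symmetric, then $|X|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K$ (see [10]).
- **(F4)** If $K,K'$ are symmetric and $0\preceq K\preceq K'\preceq I$, then the two DPPs have a coupling with $X\subset X'$ [2, 6].

For $0<\delta<1/2$ we set
$$\mathcal K_n(\delta)=\{K\in\mathbb R^{n\times n}:\|I-2K\|\le1-2\delta\}.$$
Its symmetric elements are the symmetric matrices with eigenvalues in $[\delta,1-\delta]$.

We write $i'=i+n$ and identify a pair $(S,T)$ of subsets of $[n]$ with $S\cup\{i':i\in T\}\subset[2n]$.

**Definition 1.1.** A coupling $(X_1,X_2)$ is **determinantal** if it is a DPP on $[2n]$. The **disagreement** of a coupling is $\max_i\mathbb P(i\in X_1\triangle X_2)$. We denote by $W(K_1,K_2)$ the infimum of the disagreement over all determinantal couplings of $\mathrm{DPP}(K_1)$ and $\mathrm{DPP}(K_2)$.

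The independent coupling is determinantal, so $W$ is well defined. The quantity $\Omega(\varepsilon,\delta)$ is the supremum of $W(K_1,K_2)$ over all $n$ and all symmetric $K_1,K_2\in\mathcal K_n(\delta)$ with $\|K_1-K_2\|\le\varepsilon$.

### 1.2 Two points of comparison

For unrestricted couplings one can argue as in [7, Section 7]. If $K_1,K_2$ are symmetric DPP kernels with $\|K_1-K_2\|\le\varepsilon$, then
$$K_1\succeq\frac{K_1}{1+\varepsilon}\preceq\frac{K_2+\varepsilon I}{1+\varepsilon}\succeq K_2.$$
Gluing the three couplings given by (F4) yields a disagreement of at most $\varepsilon+2\varepsilon+\varepsilon=4\varepsilon$.

For determinantal couplings, the criterion (F1) is not enough even when the marginals are equal. Suppose that $\mathbb K$ has both diagonal blocks equal to $K$ and that $\|I-2\mathbb K\|\le1$. The rows of $I-2\mathbb K$ have norm at most one, so (F2) and Hadamard's inequality give
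$$1-2\,\mathbb P(i\in X_1\triangle X_2)=\det(I-2\mathbb K)_{\{i,i'\}}\le1-4\sum_{j\ne i}K_{ij}^2.$$
The disagreement is therefore at least $2\sum_{j\neq i}K_{ij}^2$. Close couplings require a different positivity argument.

## 2. Construction of close determinantal couplings

### 2.1 A deformation of the identical coupling

Given $n\times n$ matrices $K_1,K_2$ and $\theta\ge0$, put $\Delta=K_1-K_2$ and
$$\mathbb K_\theta=\begin{pmatrix}K_1&K_1-(1-\theta)I\\K_2-\theta I&K_2\end{pmatrix}.\tag{2.1}$$
We also define four matrices whose sum is $I$:
$$Q_{10}=(1-\theta)(\theta I+\Delta),\qquad Q_{01}=\theta\big((1-\theta)I-\Delta\big),$$
$$Q_{11}=K_2-Q_{01},\qquad Q_{00}=I-K_1-Q_{01}.$$
The **type** of a site $i$ in a pair $(S,T)$ is $\omega(i)=(\mathbf 1_{i\in S},\mathbf 1_{i\in T})$.

**Proposition 2.1.** For all $S,T\subset[n]$,
$$\mu_{\mathbb K_\theta}(S,T)=\det\big((Q_{\omega(i)})_{ij}\big)_{i,j\in[n]}.\tag{2.2}$$
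If $\mathbb K_\theta$ is a DPP kernel and $\mathcal T$ is a set of types, then the sites with type in $\mathcal T$ form a DPP with kernel $\sum_{\omega\in\mathcal T}Q_\omega$. In particular,
$$X_1\triangle X_2\sim\mathrm{DPP}\big(2\theta(1-\theta)I+(1-2\theta)\Delta\big).\tag{2.3}$$

*Proof.* Let $U=D(u)$ and $V=D(v)$. Subtracting the first block column from the second gives
$$\det\left(I+\begin{pmatrix}U&0\\0&V\end{pmatrix}\mathbb K_\theta\right)=\det\begin{pmatrix}I+UK_1&-I-(1-\theta)U\\V(K_2-\theta I)&I+\theta V\end{pmatrix}.$$
The two right blocks commute, so this equals
$$\det\big((I+\theta V)(I+UK_1)+(I+(1-\theta)U)V(K_2-\theta I)\big)=\det(I+UK_1+VK_2+UVQ_{11}).$$
The last matrix is
$$Q_{00}+(I+U)Q_{10}+(I+V)Q_{01}+(I+U)(I+V)Q_{11}.$$
Expanding by rows and comparing with (1.2) proves (2.2).

Now fix $A\subset[n]$. Sum (2.2) over the types in $\mathcal T$ at the sites of $A$, and over all types elsewhere. The rows outside $A$ become rows of $I$, so the sum is $\det(\sum_{\omega\in\mathcal T}Q_\omega)_A$. ∎

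Probability measures of the form (2.2) are called multideterminantal in [5]. We now give a condition under which (2.2) is nonnegative.

### 2.2 Well-definedness

As in the proof of (F1) in [10], we show that a connected family of matrices contains no singular matrix. For more than two matrices, this device underlies the row $\mathcal W$-property of Sznajder and Gowda [11].

**Proposition 2.2.** Let $\theta,\lambda\ge0$ satisfy $0<4\theta+2\lambda<1$. If
$$\frac{\|I-K_1-K_2\|^2}{1-4\theta-2\lambda}+\frac{\|\Delta-\lambda I\|^2}{(\theta+\lambda)^2}\le1,\tag{2.4}$$
then $\mathbb K_\theta$ is a DPP kernel.

*Proof.* For four weight vectors $p_\omega\in(0,\infty)^n$, let $G=\sum_\omega D(p_\omega)Q_\omega$. It suffices to prove that $G$ is always invertible. Indeed, $G=I$ when all weights are one, so $\det G>0$ by connectedness, and each determinant (2.2) is a limit of such determinants.

Write
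$$M=I-K_1-K_2,\qquad s=\theta+\lambda,\qquad b=1-2\theta,\qquad r^2=1-2\theta-2s.$$
Let $x\ne0$. By (2.4),
$$\frac{\|Mx\|^2}{r^2}+\frac{\|(\Delta-\lambda I)x\|^2}{s^2}\le\|x\|^2.$$
Hence there is an $i$ with $x_i\neq0$ for which the numbers $m=(Mx)_i/x_i$ and $y=((\Delta-\lambda I)x)_i/x_i$ satisfy
$$\frac{m^2}{r^2}+\frac{y^2}{s^2}\le1.$$
The four numbers $\xi_\omega=(Q_\omega x)_i/x_i$ have sum one and are given by
$$\xi_{10}=(1-\theta)(s+y),\qquad\xi_{01}=\theta(1-s-y),$$
$$2\xi_{00}=1-\theta-bs-by+m,\qquad2\xi_{11}=1-\theta-bs-by-m.$$
The first two are nonnegative because $|y|\le s\le1/2$. For the other two, note that $1-\theta-bs>0$ and
$$(1-\theta-bs)^2-b^2s^2=(1-\theta)^2-2(1-\theta)bs\ge r^2.$$
The Cauchy–Schwarz inequality then gives
$$|m|+b|y|\le\sqrt{r^2+b^2s^2}\le1-\theta-bs.$$
All four numbers are thus nonnegative, and $(Gx)_i/x_i=\sum_\omega(p_\omega)_i\,\xi_\omega>0$. Therefore $Gx\ne0$. ∎

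### 2.3 Close couplings and monotone couplings

**Theorem 2.3.** Let $K_1,K_2\in\mathcal K_n(\delta)$, not necessarily symmetric.

(a) Suppose that $\|K_1-K_2\|\le\varepsilon$ with $0<\varepsilon\le\delta^{3/2}/\sqrt2$, and let $\theta=\varepsilon/\sqrt{2\delta}$. Then $\mathbb K_\theta$ is a DPP kernel, and $X_1\triangle X_2$ is a DPP whose kernel has norm at most $3\theta$. In particular,
$$W(K_1,K_2)\le\frac{3\varepsilon}{\sqrt{2\delta}}.$$

(b) Suppose that $\|K_1-K_2-\lambda I\|\le\lambda\sqrt{2\delta}$ with $0<\lambda\le\delta$. Then $\mathbb K_0$ is a DPP kernel. The coupling satisfies $X_2\subset X_1$ almost surely, and $X_1\setminus X_2\sim\mathrm{DPP}(K_1-K_2)$.

*Proof.* Take $\lambda=0$ in (a) and $\theta=0$ in (b). In both cases $2\theta+\lambda\le\delta$. Since $\|I-K_1-K_2\|\le1-2\delta$, the first term of (2.4) is at most $1-2\delta$. The second is at most $2\delta$, so Proposition 2.2 applies.

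In (a), the kernel in (2.3) has norm at most $2\theta+\varepsilon\le3\theta$. In (b), we have $Q_{01}=0$ and $Q_{10}=K_1-K_2$. ∎

For symmetric kernels, (a) and (F4) show that the whole set $X_1\triangle X_2$ is dominated by independent percolation with parameter $3\theta$. For nonsymmetric kernels, where (F4) is unavailable, (b) is a sufficient condition for stochastic domination. We also obtain a continuity estimate that needs no spectral gap, if the coupling is not required to be determinantal.

**Corollary 2.4.** If $\|I-2K_1\|\le1$ and $\|I-2K_2\|\le1$, then the two DPPs have a coupling with disagreement at most $5\|K_1-K_2\|^{2/3}$.

*Proof.* We may assume that $\varepsilon=\|K_1-K_2\|$ lies in $(0,1/4)$. Let $\delta=(2\varepsilon^2)^{1/3}$ and switch the sites of each process as in (F2). The new kernels lie in $\mathcal K_n(\delta)$ and satisfy Theorem 2.3(a). Gluing the three couplings gives a disagreement of at most $\delta+3\delta/2+\delta\le5\varepsilon^{2/3}$. ∎

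## 3. Rigidity of the identical coupling

### 3.1 Separating kernels

For $i\in[n]$ and $T\subset[n]-i$, define the **cofactor vector** $c_i^K(T)\in\mathbb R^n$ as follows: $\langle c_i^K(T),a\rangle$ is the determinant (1.1) for the set $T$, with row $i$ replaced by $a$. Multilinearity gives, for $j\neq i$,
$$c_i^K(T)_i=\mu_K(T)+\mu_K(T+i),\tag{3.1}$$
$$\sum_T\langle c_i^K(T),a\rangle=a_i,\qquad\sum_{T\ni j}\langle c_i^K(T),a\rangle=a_iK_{jj}-a_jK_{ji}.\tag{3.2}$$

**Definition 3.1.** A symmetric DPP kernel $P$ on $n\ge3$ sites is **separating** if the following two conditions hold for all $i\neq j$:

1. $P_{ij}\neq0$;
2. $c_i^P(A)_j$ takes both a positive and a negative value as $A$ ranges over the subsets of $[n]\setminus\{i,j\}$.

For projections the cofactor vectors have a geometric form. Let $V$ be an $n\times d$ matrix of rank $d$ with rows $v_1,\dots,v_n$. Put $Z=\det(V^TV)$ and $P=V(V^TV)^{-1}V^T$. For an ordered list $S$ of $d$ indices, let $[S]$ be the determinant of the corresponding rows of $V$, so that $\mu_P(S)=[S]^2/Z$.

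**Proposition 3.2.** Let $i\notin T$.

(a) If $|T|=d-1$, then $c_i^P(T)_j=[T,i]\,[T,j]/Z$ for all $j$.

(b) If $|T|=d$, then $c_i^P(T)=[T]\,z/Z$. Here $z$ vanishes outside $T+i$, $z_i=[T]$, and for $k\in T$ the number $-z_k$ is the determinant $[T]$ with $v_k$ replaced by $v_i$.

*Proof.* By continuity we may assume $[T,i]\ne0$ in (a) and $[T]\neq0$ in (b). The cofactor vector is orthogonal to $P_{j\cdot}$ for $j\in T$ and to $(I-P)_{j\cdot}$ for $j\notin T+i$. It is determined by these conditions together with its scalar product $\mu_P(T+i)$ with $P_{i\cdot}$ in (a), or its scalar product $\mu_P(T)$ with $(I-P)_{i\cdot}$ in (b).

The vector proposed in (a) lies in the range of $P$ and vanishes on $T$. The vector proposed in (b) lies in $\ker P$ by Cramer's rule and vanishes outside $T+i$. Their $i$-th coordinates are $\mu_P(T+i)$ and $\mu_P(T)$ respectively, so they satisfy all the conditions. ∎

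By (a), condition 2 holds if $v_i$ and $v_j$ lie on the same side of one hyperplane spanned by other rows of $V$, and on opposite sides of another. This is the notion of separability used for oriented matroids [1].

### 3.2 Couplings close to the identical coupling

For a coupling $(X_1,X_2)$ and $i\notin T$, write
$$q=\mathbb P(|X_1\triangle X_2|=1),\qquad J_i(T)=\mathbb P(X_1\cap X_2=T,\ X_1\triangle X_2=\{i\}).$$
The next result says that, to first order, a determinantal coupling close to $(X,X)$ changes one site at a time, with probabilities that are linear in the cofactor vectors.

**Theorem 3.3.** Let $P$ be separating. There are $\eta,C_0>0$ with the following property. Let $(X_1,X_2)$ be a determinantal coupling with $X_1\sim\mathrm{DPP}(K)$, where $K$ is symmetric, $\|K-P\|\le\eta$ and $\mathbb P(X_1\neq X_2)\le\eta$. Then
$$\mathbb P(|X_1\triangle X_2|\ge2)\le C_0q^2,\tag{3.3}$$
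and there are vectors $a_1,\dots,a_n$ of norm at most $C_0q$ such that
$$\big|J_i(T)-\langle c_i^K(T),a_i\rangle\big|\le C_0q^2\quad\text{whenever }i\notin T.\tag{3.4}$$

*Proof.* Consider any sequence of such couplings, with kernels $\mathbb K$, along which $K\to P$ and $\mathbb P(X_1\neq X_2)\to0$. Arguing by contradiction, it suffices to prove the conclusions with a fixed constant along a subsequence. All limits and $O(\cdot)$ estimates refer to this subsequence. Let $\mathbb K_{\rm id}$ be the kernel of $(X_1,X_1)$, that is, (2.1) with $K_1=K_2=K$ and $\theta=0$.

*Step 1: normalizing the kernel.* We adapt the cycle argument for diagonal similarity to a symmetric matrix [4]. The principal minors of $\mathbb K$ and $\mathbb K_{\rm id}$ differ by $o(1)$, and they agree on subsets of $[n]$. The same holds for the quantities
$$\mathbb K_{xx},\qquad\mathbb K_{xy}\mathbb K_{yx},\qquad\mathbb K_{xy}\mathbb K_{yz}\mathbb K_{zx}+\mathbb K_{xz}\mathbb K_{zy}\mathbb K_{yx},\tag{3.5}$$
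which are polynomials in those minors.

For $x\in\{i,i'\}$ put $\bar x=i$. When $\bar x\ne\bar y$, put $r_{xy}=\mathbb K_{xy}/K_{\bar x\bar y}$. Then $r_{xy}r_{yx}\to1$. If $\bar x,\bar y,\bar z$ are distinct, the numbers $r_{xy}r_{yz}r_{zx}$ and $r_{xz}r_{zy}r_{yx}$ have sum tending to $2$ and product tending to $1$, so both tend to $1$. Inside $[n]$ these relations are exact.

Conjugate $\mathbb K$ by a diagonal matrix so that $r_{1y}=1$ for $\bar y\ne1$ and $r_{2,1'}=1$. Use successively the triples $(1,y,z)$, the triples $(2,1',z)$ and the triple $(3,1',2')$. They show that every $r_{xy}$ tends to $1$ and that $\mathbb K_{[n]}=K$.

Now fix $i$, and let $s=\mathbb K_{ii'}$ and $s'=\mathbb K_{i'i}$. For $j\ne i$, (3.5) shows that $s\,r_{i'j}r_{ji}$ and $s'r_{ij}r_{ji'}$ have sum tending to $2P_{ii}-1$ and product tending to $P_{ii}(P_{ii}-1)$. Along a subsequence, $(s,s')$ therefore tends to $(P_{ii}-1,P_{ii})$ or to $(P_{ii},P_{ii}-1)$. The equation
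$$gs+s'/g=\mathbb K_{ii}+\mathbb K_{i'i'}-1$$
has a solution $g\to1$, because $g=1$ is a simple root of the limiting equation. Multiply column $i'$ by $g$ and divide row $i'$ by $g$. If the second limit occurs, also exchange the indices $i$ and $i'$. This exchange changes neither $X_1\cap X_2$ nor $X_1\triangle X_2$, so it does not affect (3.3) or (3.4).

After doing this for every $i$, we have
$$\mathbb K=\mathbb K_{\rm id}+E,\qquad\rho:=\|E\|\to0,$$
and $E_H=0$ for a fixed set $H$ containing exactly one element of each pair $\{i,i'\}$. Define
$$\alpha=\begin{pmatrix}I&-I\end{pmatrix}E\begin{pmatrix}I-K\\K\end{pmatrix},\quad\beta=\begin{pmatrix}I&-I\end{pmatrix}E\begin{pmatrix}I\\-I\end{pmatrix},\quad\gamma=-\begin{pmatrix}I&-I\end{pmatrix}E^T\begin{pmatrix}K\\I-K\end{pmatrix}.$$
Our choice of $g$ gives $\beta_{ii}=0$.

The linear map $E\mapsto(\alpha,\beta,\gamma)$ is injective on $\{E:E_H=0\}$. Indeed, if the three matrices vanish, then $(I\ \ {-I})E=(I\ \ {-I})E^T=0$. The four blocks of $E$ are then equal, and $E_H=0$ forces $E=0$. This map depends continuously on $K$ and is injective at $K=P$, so
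$$\rho=O(\|\alpha\|+\|\beta\|+\|\gamma\|).\tag{3.6}$$

*Step 2: first-order expansion.* The matrix $R=\begin{pmatrix}I-K&-I\\K&I\end{pmatrix}$ has determinant one, and
$$\mathbb K_{\rm id}R=\begin{pmatrix}0&-I\\K&0\end{pmatrix},\qquad(I-\mathbb K_{\rm id})R=\begin{pmatrix}I-K&0\\0&I\end{pmatrix}.$$
Multiply the matrix defining $p(S,T):=\mu_{\mathbb K}(S,T)$ on the right by $R$. Up to $O(\rho)$, its rows are as follows.

| position of $j$ | row $j$ | row $j'$ |
|---|---|---|
| $j\in S\cap T$ | $(0,-e_j)$ | $(K_{j\cdot},0)$ |
| $j\notin S\cup T$ | $((I-K)_{j\cdot},0)$ | $(0,e_j)$ |
| $j\in S\setminus T$ | $(0,-e_j)$ | $(0,e_j)$ |
| $j\in T\setminus S$ | $((I-K)_{j\cdot},0)$ | $(K_{j\cdot},0)$ |

In the first case, exchange the two rows and change one sign, so that they become $(K_{j\cdot},0)$ and $(0,e_j)$ up to $O(\rho)$. In the third case, add row $j'$ to row $j$, which becomes exactly $(\alpha_{j\cdot},-\beta_{j\cdot})=O(\rho)$. Neither operation changes the determinant.

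If $|S\setminus T|\ge2$, two rows are $O(\rho)$, so $p(S,T)=O(\rho^2)$. If $S\setminus T=\{i\}$, then row $i$ is $O(\rho)$, and dropping the errors in all other rows costs $O(\rho^2)$. For $S=T+i$ the resulting matrix is block triangular, and
$$p(T+i,T)=\langle c_i^K(T),\alpha_{i\cdot}\rangle+O(\rho^2).\tag{3.7}$$

Next let $S=A+i$ and $T=A+j$, with distinct $i,j\notin A$. The matrix becomes block triangular after exchanging rows $i$ and $j'$. Its diagonal blocks have determinants $\langle c_i^K(A),K_{j\cdot}\rangle$ and $-\beta_{ij}$. Since $c_i^K(A)$ is orthogonal to $(I-K)_{j\cdot}$, we get
$$p(A+i,A+j)=\beta_{ij}\,c_i^K(A)_j+O(\rho^2).\tag{3.8}$$

Finally, transposing $\mathbb K$ and exchanging the two halves of $[2n]$ gives a kernel for the reversed pair. This operation fixes $\mathbb K_{\rm id}$, because $K$ is symmetric, and replaces $\alpha$ by $\gamma$. Hence $p(S,T)=O(\rho^2)$ when $|T\setminus S|\ge2$, and
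$$p(T,T+i)=\langle c_i^K(T),\gamma_{i\cdot}\rangle+O(\rho^2).\tag{3.9}$$

*Step 3: positivity.* The left side of (3.8) is nonnegative, while the limit of $c_i^K(A)_j$ takes both signs as $A$ varies. Thus $\beta_{ij}=O(\rho^2)$ for $i\ne j$, and so $\beta=O(\rho^2)$.

The left sides of (3.7) and (3.9) lie in $[0,q]$. By (3.2) and the condition $P_{ji}\ne0$, both $\alpha$ and $\gamma$ are $O(q+\rho^2)$. Now (3.6) gives $\rho=O(q+\rho^2)$. Since $\rho\to0$, it follows that $\rho=O(q)$.

Consequently $p(S,T)=O(q^2)$ whenever $|S\triangle T|\ge2$, which proves (3.3). Adding (3.7) and (3.9) proves (3.4) with $a_i=\alpha_{i\cdot}+\gamma_{i\cdot}$. ∎

**Corollary 3.4.** Let $P$ be a separating projection of rank $d$. If a determinantal coupling satisfies $X_1\sim\mathrm{DPP}(P)$ and $|X_2|=d$ almost surely, then either $X_1=X_2$ almost surely or $\mathbb P(X_1\ne X_2)>\eta$.

*Proof.* Here $q=0$, so (3.3) gives the result. ∎

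Thus the identical coupling of such a DPP is isolated among determinantal couplings that preserve the number of points.

## 4. Optimality of the construction

We look for a kernel with a configuration whose probability is of order $\delta$, but changes by an amount of order $\varepsilon\sqrt\delta$ when the kernel moves by $\varepsilon$. Theorem 3.3 will show that a close determinantal coupling can change this probability by only $O(q\delta)$.

### 4.1 A family of projection kernels

Let $f_1,\dots,f_5$ be the canonical basis of $\mathbb R^5$. Put $F=\{x:x_5=0\}$ and $\ell(x)=x_1+x_2$. For $t\in[0,1]$, set
$$v_1=f_1,\quad v_2=f_2,\quad v_3=f_1+f_2+tf_5,\quad v_4=f_3,\quad v_5=f_4.$$
Let $B^+=\{6,\dots,9\}$ and $B^-=\{10,\dots,13\}$. Choose two bases $(u_j)_{j\in B^\pm}$ of $F$ and put
$$v_j=u_j\pm t\,\ell(u_j)f_5\qquad(j\in B^\pm).$$
We choose these bases so that $v_1,\dots,v_{13}$ are pairwise nonparallel at $t=0$. Finally, add vectors $v_{14},\dots,v_n$ that do not depend on $t$.

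Let $P(t)$ and $Z(t)$ be associated with these $n$ vectors as in Section 3.1. Both are smooth in $t$. For $S^*=\{1,\dots,5\}$ we have
$$\mu_{P(t)}(S^*)=t^2/Z(t).\tag{4.1}$$
We write $\psi_{kl}(x)=\det(f_1,f_2,x,v_k,v_l)$.

**Proposition 4.1.** The integer $n$ and the vectors $v_{14},\dots,v_n$ can be chosen so that:

(a) $P(0)$ is separating;

(b) for every $i\ge14$, the product $\psi_{kl}(f_5)\psi_{kl}(v_i)$ takes both signs as $k,l$ range over $\{14,\dots,n\}-i$.

*Proof.* Choose independent standard Gaussian vectors, set $t=0$ and let $n\to\infty$.

Fix $i\ne j$, and condition on all the vectors except five Gaussian ones other than $v_i,v_j$. Then $V^TV$ has a density on the symmetric matrices. The rational function $\Sigma\mapsto v_i^T\Sigma^{-1}v_j$ is not identically zero on that space, so $P(0)_{ij}\neq0$ almost surely.

For the sign conditions, let $x,y\in\mathbb R^m$ span lines at an angle $\vartheta\in(0,\pi/2]$. Consider $N$ independent uniformly distributed hyperplanes $\ker\phi$. For each of them, each sign of $\phi(x)\phi(y)$ has probability at least $\vartheta/\pi$. Some sign is therefore missing with probability at most $2e^{-N\vartheta/\pi}$. If $y$ is standard Gaussian and independent of $x$, then $\vartheta$ has density $O(\vartheta^{m-2})$, and the average of this bound is $O(N^{1-m})$.

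For condition 2 of Definition 3.1, use Proposition 3.2(a) and the hyperplanes spanned by disjoint quadruples of Gaussian vectors other than $v_i,v_j$. Here $m=5$ and $N\asymp n$. The failure probability is exponentially small if $i,j\le13$ and is $O(n^{-4})$ otherwise. Its sum over all pairs is $O(n^{-2})$.

For (b), note that $\psi_{kl}(x)$ is the determinant of the last three coordinates of $x,v_k,v_l$. Use disjoint pairs $\{k,l\}$ and $m=3$. The failure probability summed over $i$ is $O(n^{-1})$. All the conditions therefore hold simultaneously with probability tending to one. ∎

The same computation shows that a uniformly random projection of fixed rank $d\ge4$ is separating with probability tending to one as $n\to\infty$. Corollary 3.4 thus describes the typical situation for these projections.

We now fix $n$ and the vectors as in Proposition 4.1. All constants below depend only on this choice.

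**Proposition 4.2.** For every $i\in[n]$, there are $T_i\subset[n]-i$ and $\kappa_i\ge0$ such that, as $t\to0$,
$$c_i^{P(t)}(S^*-i)+\kappa_i\,c_i^{P(t)}(T_i)=O(t^2).\tag{4.2}$$

*Proof.* We apply Proposition 3.2 in four cases.

*Case $i\in\{4,5\}$.* The vectors indexed by $S^*-i$ are dependent at $t=0$. Both determinants in Proposition 3.2(a) are $O(t)$, so we take $\kappa_i=0$.

*Case $6\le i\le13$.* The vectors indexed by $S^*+i$ all lie in $F$ at $t=0$. Both $[S^*]$ and $z$ in Proposition 3.2(b) are $O(t)$, so again we take $\kappa_i=0$.

*Case $i\in\{1,2,3\}$.* Let $T$ be one of $S^*-i$, $B^+$ and $B^-$. At $t=0$ it indexes a basis of $F$. Hence $[T,j]=b_Ty_j+O(t)$, where $b_T\neq0$ and $y_j$ is the last coordinate of $v_j$ at $t=0$. Moreover $[S^*-i,i]=\pm t$. The vectors indexed by $B^\pm$ span the hyperplane $x_5=\pm t\ell(x)$, so
$$[B^\pm,i]=t\,b_{B^\pm}\big(\mathbf 1_{i=3}\mp\ell(v_i)\big).$$
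For all three sets we therefore have $c_i^{P(t)}(T)=t\tau_T\,y+O(t^2)$ for some scalar $\tau_T$. Since $\ell(v_i)>\mathbf 1_{i=3}$, we have $\tau_{B^+}<0<\tau_{B^-}$. A nonnegative multiple of one of these two numbers cancels $\tau_{S^*-i}$.

*Case $i\ge14$.* Let $T=(1,2,3,k,l)$, where either $(k,l)=(4,5)$, or $k,l\ge14$ are distinct and different from $i$. Then $[T]=t\,\psi_{kl}(f_5)$. At $t=0$, the vector $z$ equals $\psi_{kl}(v_i)(e_1+e_2-e_3)$. Thus
$$c_i^{P(t)}(T)=\frac{t}{Z(0)}\,\psi_{kl}(f_5)\,\psi_{kl}(v_i)\,(e_1+e_2-e_3)+O(t^2).$$
By Proposition 4.1(b), a nonnegative multiple of one of these vectors cancels the leading term for $T=S^*$. ∎

### 4.2 Lower bounds

For $0\le h\le\sqrt\delta$ and $0\le\lambda\le\delta$, define
$$K_1=2\delta I+(1-4\delta)P(\sqrt\delta),\qquad K_2=(2\delta-\lambda)I+(1-4\delta)P(\sqrt\delta+h).\tag{4.3}$$
For small $\delta$ these are symmetric elements of $\mathcal K_n(\delta)$. If $\Lambda>0$ is a Lipschitz constant of $t\mapsto P(t)$ on $[0,1]$, then
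$$\|K_1-K_2-\lambda I\|\le\Lambda h.\tag{4.4}$$
Let $\eta$ be given by Theorem 3.3 for $P(0)$.

**Proposition 4.3.** There is a constant $C_1>0$ such that the following holds for all sufficiently small $\delta$. Every determinantal coupling of the DPPs with kernels (4.3) for which $\mathbb P(X_1\neq X_2)\le\eta$ satisfies
$$q\le6n\delta\qquad\text{and}\qquad h\le C_1\sqrt\delta\,(q+\lambda).$$

*Proof.* Each kernel has five eigenvalues within $3\delta$ of $1$, and its other eigenvalues are within $3\delta$ of $0$. By (F3),
$$\mathbb P(|X_1|\ne5)\le3n\delta,\qquad\mathbb P(|X_2|\ne5)\le3n\delta.$$
Hence $q\le6n\delta$.

For small $\delta$, Theorem 3.3 applies with $K=K_1$. Since $K_1=P(\sqrt\delta)+O(\delta)$, (4.2) gives
$$c_i^{K_1}(S^*-i)+\kappa_i\,c_i^{K_1}(T_i)=O(\delta).$$
Using $J_i(T_i)\ge0$ and (3.4), we obtain
$$J_i(S^*-i)\le J_i(S^*-i)+\kappa_iJ_i(T_i)=O(\delta q+q^2)=O(\delta q).$$
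Together with (3.3), this gives
$$|\mu_{K_2}(S^*)-\mu_{K_1}(S^*)|\le\sum_iJ_i(S^*-i)+\mathbb P(|X_1\triangle X_2|\ge2)=O(\delta q).\tag{4.5}$$

We now bound this difference from below. The function
$$g(t,\delta)=\mu_{2\delta I+(1-4\delta)P(t)}(S^*)$$
is smooth in $(t,\delta)$. By (4.1), uniformly for $\sqrt\delta\le t\le2\sqrt\delta$ and small $\delta$,
$$g(t,\delta)=O(\delta),\qquad\partial_tg(t,\delta)=\frac{2t}{Z(0)}+O(\delta)\ge\frac{\sqrt\delta}{Z(0)}.$$
Writing $K'=K_2+\lambda I$, we get
$$\mu_{K'}(S^*)-\mu_{K_1}(S^*)\ge h\sqrt\delta/Z(0).$$

It remains to compare $K'$ and $K_2$. Under $\mu_{K'}$, the set $S^*$ has probability $O(\delta)$, and by (F3) so does every set of size $4$ or $6$. Thus $c_i^{K'}(S^*-i)_i=O(\delta)$ by (3.1). Expanding (1.1) in $\lambda$ gives
$$\mu_{K_2}(S^*)-\mu_{K'}(S^*)=O(\lambda\delta+\lambda^2)=O(\lambda\delta).$$
Comparing with (4.5) yields $h\sqrt\delta=O(\delta(q+\lambda))$. ∎

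We can now show that both parts of Theorem 2.3 are optimal up to constants.

**Theorem 4.4.** There are an integer $n$ and constants $c,C,\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$.

(a) For every $\varepsilon>0$, there are symmetric $K_1,K_2\in\mathcal K_n(\delta)$ with $\|K_1-K_2\|\le\varepsilon$ and
$$W(K_1,K_2)\ge\begin{cases}c\,\varepsilon/\sqrt\delta&\text{if }\varepsilon<C\delta^{3/2},\\ c&\text{if }\varepsilon\ge C\delta^{3/2}.\end{cases}$$

(b) For every $0<\lambda\le\delta$, there are symmetric $K_1,K_2\in\mathcal K_n(\delta)$ with $\|K_1-K_2-\lambda I\|\le C\lambda\sqrt\delta$ that admit no determinantal coupling with $X_2\subset X_1$.

*Proof.* Put $h_0=7nC_1\delta^{3/2}$ and $C=7nC_1\Lambda$. Take $\delta_0$ small enough that Proposition 4.3 applies, $h_0\le\sqrt\delta$ and $7n\delta\le\eta$. We use the kernels (4.3). In both parts the required norm bound follows from (4.4).

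(a) Take $\lambda=0$ and $h=\min(\varepsilon/\Lambda,h_0)$. If $\varepsilon\ge C\delta^{3/2}$, then $h=h_0$ and the two inequalities of Proposition 4.3 are incompatible. Every determinantal coupling then has $\mathbb P(X_1\neq X_2)>\eta$.

Otherwise $h=\varepsilon/\Lambda$, and Proposition 4.3 gives
$$\mathbb P(X_1\ne X_2)\ge\min\Big(\eta,\frac{\varepsilon}{\Lambda C_1\sqrt\delta}\Big)=\frac{\varepsilon}{\Lambda C_1\sqrt\delta}.$$
In both cases we conclude because the disagreement is at least $\mathbb P(X_1\neq X_2)/n$.

(b) Take $h=7nC_1\lambda\sqrt\delta\le h_0$. A coupling with $X_2\subset X_1$ satisfies
$$q\le\mathbb P(X_1\ne X_2)\le\operatorname{tr}(K_1-K_2)=n\lambda\le\eta.$$
If it were determinantal, Proposition 4.3 would give $h\le(n+1)C_1\lambda\sqrt\delta$, a contradiction. ∎

Theorems 2.3(a) and 4.4(a) give the announced estimates on $\Omega(\varepsilon,\delta)$. In part (b), for small $\delta$, the matrix $K_1-K_2$ is positive definite with condition number $1+O(\sqrt\delta)$. Monotone couplings then exist by (F4), but none of them is determinantal.

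## 5. Discussion and open problems

Almost perfect determinantal attraction between different DPPs is possible under a condition that does not involve the number of sites. The obstruction near a separating projection is that a close determinantal coupling cannot move a point to first order. It can only add or remove one, and the fluctuations of the number of points limit how often this happens. Several questions remain.

**The threshold window.** We have determined orders of magnitude, not constants. We do not know whether $\Omega(a\delta^{3/2},\delta)$ passes from order $\delta$ to order one at a single value of $a$ as $\delta\to0$.

**Typical kernels.** Theorem 4.4 is a worst-case statement. Its proof uses minors of $V$ of size $\sqrt\delta$. Large random projections have many small minors, so the same exponents may describe typical kernels on large ground sets. Our constants depend on $n$ and do not address this.

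**Complex and continuous kernels.** For complex Hermitian kernels the determinants (2.2) need not be real. For locally trace class kernels on $\mathbb R^d$, a lower spectral gap is impossible. It would be interesting to know which pairs of different DPPs can share most of their points in a determinantal coupling in these two settings.
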